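\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\pa}{\mathrm{pa}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Algebraic Characterisation and Undecidability\\ of Matrix Identifiable Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
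Yao and Evans showed that a mixed graph is HTC-identifiable exactly when its regression coefficients can be found by solving, one vertex at a time, the linear equations given by missing bidirected edges. In this paper, we drop this restriction and allow every linear algebra computation that does not depend on the dimension of the variables. For every mixed graph, we prove that a coefficient can be recovered in this way if and only if an explicit system of half-trek equations forces the corresponding unknown to vanish. The half-trek criterion is a triangular case of this system. We also prove that no algorithm decides whether all coefficients of a graph can be recovered, even for acyclic graphs with at most three parents per vertex. Hence no computable extension of the half-trek criterion captures linear algebra exactly.
\end{abstract}

\section{Introduction}

A \emph{linear structural equation model} (SEM) explains each of a collection of random variables by a linear function of the others and a noise term. We allow the variables to be vectors of a common dimension $d$, so that
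\[
X_v=\sum_{p\neq v}\lambda_{pv}^TX_p+\epsilon_v
\]
with $d\times d$ coefficient matrices $\lambda_{pv}$. The classical case is $d=1$.

\subsection{Directed Mixed Graphs}

Let $G=(V,\D,\B)$ be a \emph{mixed graph} without loops, with directed edges $\D$ and bidirected edges $\B$. Directed cycles are allowed. We write $\pa(v)=\{p:p\to v\in\D\}$ for the \emph{parents} and $\sib(v)=\{w:w\leftrightarrow v\in\B\}$ for the \emph{siblings} of $v$.

\subsubsection{Structural Equation Model}

A \emph{parameter value in dimension $d$} is a pair of real matrices $\Lambda=(\lambda_{pv})$ and $\Omega=(\omega_{wv})$ with $d\times d$ blocks. We require that $I-\Lambda$ is invertible, that $\Omega$ is positive definite, that $\lambda_{pv}=0$ unless $p\in\pa(v)$, and that $\omega_{wv}=0$ unless $w\in\{v\}\cup\sib(v)$. If the noise has covariance $\Omega$, then $X$ has covariance
\[
\Sigma=(\sigma_{wv})=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
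\]

\subsubsection{Half-treks}

A \emph{half-trek} from $w$ to $p$ is a walk $w\to\dots\to p$ or $w\leftrightarrow s\to\dots\to p$, where the directed part may have length zero. The vertices of the directed part form its \emph{right side}. The block $a_{wp}$ of
\[
A=(I-\Lambda)^T\Sigma=\Omega(I-\Lambda)^{-1}
\]
is formally a sum over the half-treks from $w$ to $p$. In particular, it is zero if there are none.

\subsection{Identifiability}

A graph is \emph{rationally identifiable} if $\Lambda$ is a rational function of $\Sigma$ for almost all parameter values. Foygel, Draisma and Drton \cite{FDD} gave the following sufficient condition.

\begin{dfn}
A graph is \emph{HTC-identifiable} if there are sets $S_v\subseteq V\setminus(\{v\}\cup\sib(v))$ and a total order $\prec$ on $V$ such that, for every $v$,
\begin{enumerate}
\item $S_v$ is joined bijectively to $\pa(v)$ by half-treks with disjoint right sides, and
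\item $w\prec v$ whenever $w\in S_v$ and there is a half-trek from $v$ to $w$.
\end{enumerate}
\end{dfn}

Yao and Evans \cite{YE} call a graph \emph{linearly identifiable} if the columns of $\Lambda$ can be found one after another, each from a nonsingular linear system made of equations $[(I-\Lambda)^T\Sigma(I-\Lambda)]_{wv}=0$. Their main result \cite[Theorem 2.17]{YE} is that these are exactly the HTC-identifiable graphs.

Other uses of linear algebra identify more graphs. Examples are the determinantal formulas of Weihs et al.\ \cite{Weihs} and the auxiliary cutsets of Kumor et al.\ \cite{Kumor}, both of which give sufficient conditions. For $d=1$, efficient complete tests are known for tree-shaped graphs \cite{GB,Tree}. For general graphs, rational identifiability is decidable \cite{GSS}, generic identifiability is decidable in polynomial space \cite{Dorfler}, and Hollering et al.\ \cite{HMS} find all identifying formulas up to a given degree. None of these results determines the limit of linear algebra as a whole.

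In this paper, we determine that limit. If only $d=1$ is considered, then every rational formula is the solution of a linear equation, so the question is just that of rational identifiability. What distinguishes a computation with matrices, such as regression or the use of an instrument, is that the same computation works when the variables are vectors. We call a graph \emph{matrix identifiable} if such a computation recovers $\Lambda$ (Definition \ref{dfn: matrix}).

Theorem \ref{thm: criterion} gives a necessary and sufficient condition for matrix identifiability, edge by edge, in every mixed graph. Theorem \ref{thm: undecidable} shows that the condition is undecidable, and that the problem remains undecidable if the computation must work for every $d\geq1$. By contrast, the class of Yao and Evans can be recognised in polynomial time \cite{FDD}. To our knowledge both theorems are new.

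\subsection{Noncommutative Rational Functions}

A \emph{rational expression} is built from noncommuting variables and real constants by sums, products and inverses. Keep the expressions that are defined at some tuple of real square matrices, and identify two if they agree wherever both are defined. The classes form a skew field $\F$, the \emph{free field} on these variables \cite{Cohn,KVV}. We use three known facts.
\begin{enumerate}
\item[(F1)] Each such expression is defined at almost all tuples of $d\times d$ matrices, for every large $d$. A square matrix over $\F$ is invertible if and only if its value at some tuple is invertible \cite{KVV,DM}.
\item[(F2)] A homomorphism from the algebra of noncommutative polynomials to a real algebra extends to $\F$ if it sends every polynomial matrix that is invertible over $\F$ to an invertible matrix. By Higman's linearisation, it suffices to check matrices with entries of degree at most one \cite{Cohn}.
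\item[(F3)] Let the $C_i$ be real matrices and the $x_i$ distinct variables. The nullity of $\sum_iC_ix_i$ over $\F$ is the maximum of $\dim S-\dim\sum_iC_iS$ over all real subspaces $S$ \cite{FR}.
\end{enumerate}

Real scalars act centrally on all our bimodules. A \emph{derivation} into a bimodule $\N$ is a real linear map with $D(ab)=(Da)b+a(Db)$. Applying (F2) to the algebra $\F\oplus\N$ with $\N^2=0$ shows that arbitrary values on the variables extend to a derivation $\F\to\N$.

An element of $\F$ is \emph{regular} if one of its expressions is defined at a tuple of real numbers. It then has a \emph{scalar value}, which is an ordinary rational function. By Gaussian elimination, a square regular matrix whose scalar value has nonzero determinant has a regular inverse. A \emph{regular null vector} of a matrix is a right null vector with regular entries and nonzero scalar value.

\section{Matrix Identifiability}

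In this section, we define matrix identifiability, characterise it, and compare it with the half-trek criterion.

\begin{dfn}\label{dfn: matrix}
Consider a finite linear system $Mu=c$, where the entries of $M$ and $c$ are real noncommutative polynomials in the symbols $\sigma_{ij}$. The system is \emph{valid for $p\to v$ in dimension $d$} if, for almost all parameter values in dimension $d$, it has a solution in $d\times d$ matrices $u_1,u_2,\dots$ and every solution has $u_1=\lambda_{pv}$.

The edge is \emph{matrix identifiable} if one system is valid for it in infinitely many dimensions. It is \emph{matrix identifiable in every dimension} if one system is valid for all $d\geq1$. A graph has either property if all its directed edges do.
\end{dfn}

This covers every finite computation that forms block matrices, extracts blocks, and takes real multiples, sums, products, transposes, inverses and Moore--Penrose inverses. Indeed, transposes can be moved to the inputs, since $\sigma_{ij}^T=\sigma_{ji}$. By induction, for each intermediate matrix $R$, the relation $y=Rx$ is then described by linear equations with auxiliary unknowns. For example, $y=R^+x$ holds if and only if $R^TRy=R^Tx$ and $y=R^Tz$ for some $z$.

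For the rest of this section, let $\F$ be the free field on variables $\lambda_{pv}$ and $\lambda_{pv}^*$ for $p\to v\in\D$, and $\omega_{wv}$ for ordered pairs with $w\in\{v\}\cup\sib(v)$. It has an involution $*$ that reverses products, exchanges $\lambda_{pv}$ with $\lambda_{pv}^*$, and sends $\omega_{wv}$ to $\omega_{vw}$. For a matrix, we put $(C^*)_{ij}=C_{ji}^*$. With $U=I-\Lambda$, we regard $\Sigma=(U^*)^{-1}\Omega U^{-1}$ and $A=U^*\Sigma$ as matrices over $\F$.

At a parameter value, $*$ is evaluated as transposition. Let $\Oo\subset\F$ be the ring of elements that have an expression defined at some parameter value in dimension one. It contains the entries of $\Sigma$ and $A$. As before, a square matrix over $\Oo$ is invertible over $\Oo$ if its value at one such parameter value is invertible.

\begin{dfn}
The \emph{half-trek equations} of $G$ have two unknowns $\xi_{pv}$ and $\eta_{pv}$ for each directed edge. They are
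\begin{align}\label{eqn: HT}
\sum_{p\in\pa(v)}a_{wp}\,\xi_{pv}+\sum_{q\in\pa(w)}\eta_{qw}\,a_{vq}^*=0,
\end{align}
for all ordered pairs $(w,v)$ with $w\notin\{v\}\cup\sib(v)$. For $S\in\{\F,\Oo\}$, an unknown is \emph{forced over $S$} if it is zero in every solution of (\ref{eqn: HT}) in every $S$-bimodule.
\end{dfn}

Equivalently, the unknown is a finite sum of left-hand sides of (\ref{eqn: HT}), each multiplied on the left and on the right by elements of $S$. Note that $\xi_{pv}$ is forced if and only if $\eta_{pv}$ is. This is because exchanging $\xi$ and $\eta$ turns a solution into a solution for the bimodule structure $a\cdot x\cdot b=b^*xa^*$.

\subsection{Properties of Matrix Identifiable Graphs}

We first relate computations in $\F$ to parameter values.

\begin{lem}\label{lem: evaluation}
Each element of $\F$ is defined at almost all parameter values in every large even dimension. For elements of $\Oo$, this holds in every dimension. A matrix $C$ over $\Oo$ has generic rank $d\rk_\F C+O(1)$ in dimension $d$, and the error term is zero for large even $d$.
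\end{lem}

\begin{proof}
Take a generic tuple $(Z_x)$ of large $d\times d$ matrices, indexed by the variables. By (F1), a given expression is defined at the tuple $Z'_x=\diag(Z_x,Z_{x^*}^T)$. We have $Z'_{x^*}=J(Z'_x)^TJ^{-1}$, where $J$ swaps the two blocks. Write $J=TT^T$ over $\mathbb{C}$. The tuple $T^{-1}Z'_xT$ respects transposition, so it is a complex point of the parameter space in dimension $2d$. The real parameter values are Zariski dense in that space, which proves the first claim. The second follows by taking direct sums of parameter values in dimension one.

For the rank, write $C=C_1\diag(I,0)C_2$ with $C_1,C_2$ invertible over $\F$. Evaluating gives the formula for large even $d$. The generic rank is nondecreasing in $d$, again by direct sums, and this covers odd $d$.
\end{proof}

We can now state the characterisation. The construction of the linear system in its proof is the zigzag argument for ring epimorphisms; see Silver \cite{Silver}.

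\begin{thm}\label{thm: criterion}
For any mixed graph $G$, an edge $p\to v$ is matrix identifiable if and only if $\xi_{pv}$ is forced over $\F$. In that case, one system is valid in all large even dimensions. If $\xi_{pv}$ is forced over $\Oo$, then the edge is matrix identifiable in every dimension.
\end{thm}

\begin{proof}
Since $\Omega=U^*\Sigma U$, every derivation satisfies
\begin{align}\label{eqn: derivation}
D\Omega=U^*(D\Sigma)U-\big(A\,D\Lambda+(D\Lambda^*)A^*\big).
\end{align}
The $(w,v)$ entry of the bracket is the left-hand side of (\ref{eqn: HT}) with $\xi=D\lambda$ and $\eta=D\lambda^*$.

($\Rightarrow$) Suppose $Mu=c$ is valid in infinitely many dimensions. Validity in dimension $d$ means that
\begin{align}\label{eqn: border}
M\qquad\text{and}\qquad\begin{pmatrix}M&c\\e_1^T&\lambda_{pv}\end{pmatrix}
\end{align}
have the same generic rank in that dimension. By Lemma \ref{lem: evaluation}, they have the same rank over $\F$. Hence there are a row $\alpha$ and a column $\beta$ over $\F$ with $c=M\beta$, $e_1^T=\alpha M$ and $\lambda_{pv}=\alpha c$.

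Let $(\xi,\eta)$ solve (\ref{eqn: HT}) in an $\F$-bimodule. Define a derivation by $D\lambda=\xi$ and $D\lambda^*=\eta$, sending each variable $\omega_{ij}$ to minus the $(i,j)$ entry of the bracket in (\ref{eqn: derivation}). The remaining entries of the bracket vanish by (\ref{eqn: HT}). So $D\Sigma=0$, and therefore $DM=0$ and $Dc=0$. We obtain
\[
\xi_{pv}=D(\alpha c)=(D\alpha)M\beta=D(\alpha M)\beta=0.
\]

($\Leftarrow$) Suppose $\xi_{pv}$ is forced over $S\in\{\F,\Oo\}$. Let $R\subset S$ be the real algebra generated by the $\sigma_{ij}$. The map $Ds=s\otimes1-1\otimes s$ is a derivation $S\to S\otimes_RS$ with $D\Sigma=0$. By (\ref{eqn: derivation}), the pair $(D\lambda,D\lambda^*)$ solves (\ref{eqn: HT}). Hence $\lambda_{pv}\otimes1-1\otimes\lambda_{pv}=0$.

Extend $y_0=1$, $y_1=\lambda_{pv}$ to a generating family $(y_j)$ of the left $R$-module $S$. Tensor the resulting presentation with $S$. By right exactness, there are finitely many $x_i\in S$ and $m_{ij}\in R$, with almost all $m_{ij}$ zero, such that
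\[
\sum_jm_{ij}y_j=0\quad\text{for all }i,\qquad
\sum_ix_im_{ij}=\begin{cases}\lambda_{pv}&j=0,\\-1&j=1,\\0&\text{otherwise.}\end{cases}
\]
The system $\sum_{j\neq0}m_{ij}u_j=-m_{i0}$ has the solution $u_j=y_j$. Multiplying its equations on the left by the $x_i$ and adding shows that every solution has $u_1=\lambda_{pv}$. Both statements hold at each parameter value where the finitely many relevant $x_i$ and $y_j$ are defined. Lemma \ref{lem: evaluation} completes the proof.
\end{proof}

\subsection{Connection to HTC-identifiable Graphs}

The half-trek criterion provides a way of solving (\ref{eqn: HT}) one vertex at a time.

\begin{prop}
Every HTC-identifiable graph is matrix identifiable in every dimension.
\end{prop}

\begin{proof}
We work over $\Oo$ and use induction along $\prec$. Let $w\in S_v$. If $w\prec v$, then all $\eta_{qw}$ are forced. Otherwise there is no half-trek from $v$ to $w$, so $a_{vq}=0$ for all $q\in\pa(w)$. Thus (\ref{eqn: HT}) gives $A_{S_v,\pa(v)}(\xi_{pv})_p=0$. This matrix is generically invertible for $d=1$ \cite[proof of Theorem 2.12]{YE}, so all $\xi_{pv}$ are forced.
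\end{proof}

\begin{ex}[A graph that is not matrix identifiable]\label{ex: star}
Take the edges $1\to v$ and $1\leftrightarrow v$ for $v=2,3,4$. The equations are $\omega_{w1}\xi_{1v}+\eta_{1w}\omega_{1v}=0$ for distinct $w,v\neq1$. They have the solution $\xi_{1v}=\omega_{1v}$, $\eta_{1w}=-\omega_{w1}$ in $\F$. Hence no edge is matrix identifiable.
\end{ex}

\begin{ex}[Beyond the half-trek criterion]
Add $4\to5$ and $1\leftrightarrow5$ to Example \ref{ex: star}. This graph is not HTC-identifiable, and \cite[Example 2.18]{YE} treats it by solving quadratic equations. For $w\in\{2,4\}$, we have
\[
\omega_{w1}\xi_{13}+\eta_{1w}\omega_{13}=0,\qquad
(\omega_{w4}+\omega_{w1}\lambda_{14})\xi_{45}+\eta_{1w}\omega_{15}=0.
\]
Eliminating $\eta_{12}$ gives $\xi_{13}\omega_{13}^{-1}=\lambda_{14}\xi_{45}\omega_{15}^{-1}$. Eliminating $\eta_{14}$ then gives $\omega_{44}\xi_{45}=0$. So $\xi_{45},\xi_{13},\eta_{12},\eta_{14}$ are forced over $\Oo$, and the graph is matrix identifiable in every dimension. For $d=1$, determinantal formulas for this graph appear in \cite[Example 3.4]{Weihs}.
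\end{ex}

\section{Undecidability of Matrix Identifiability}

In this section, we reduce the halting problem to matrix identifiability. We first encode a machine as a rank condition on tuples of matrices. We then use an expanding complex to turn that condition into the existence of a rational identity among given polynomials. Finally, we build a graph whose half-trek equations detect such an identity.

Ranks of matrices with variable entries are taken over the free field. A \emph{generic} matrix has distinct new variables as its entries.

\subsection{Counter Machines}

A \emph{two-counter machine} has finitely many states, and starts in a state $s_0$ with both counters zero. In a non-halting state, it either increments a prescribed counter, or tests a prescribed counter and decrements it if it is nonzero. The next state depends on the current state and on the outcome of the test. Whether such a machine halts is undecidable \cite{Minsky}. We fix a machine for the rest of this section.

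The next lemma adapts to ranks a doubling idea that Mehta, Slofstra and Zhao \cite{MSZ} use for traces. The undecidability of linear rank inequalities is shown in \cite{Rank}. We give a proof because we need the special form of the second statement.

\begin{lem}\label{lem: machine}
One can compute columns $\mathbf e$ and $\mathbf r$ of integer noncommutative polynomials in variables $g_1,\dots,g_k$ with the following properties.
\begin{enumerate}
\item If the machine does not halt, then $\dim\ker\mathbf e(g)\leq144\rk\mathbf r(g)$ for all tuples $g$ of real square matrices of a common size.
\item If it halts, then some tuple $g^0$ of signed permutation matrices has $\mathbf r(g^0)=0$ and $\ker\mathbf e(g^0)\neq0$.
\end{enumerate}
\end{lem}

\begin{proof}
We use variables $S_i,\bar S_i,Z_i$ for $i=1,2$, variables $b_j,\bar b_j$ for $j=0,1$, and a variable $p_s$ for each state. To each move $s\to s'$ involving counter $i$, attach a pair $(\pi,\alpha)$. It is $(1,\bar S_i)$ for an increment, $(Z_i,1)$ for a test that finds zero, and $(1-Z_i,S_i)$ for a decrement. Let $\bar\alpha$ be $S_i$, $1$ and $\bar S_i$ in these three cases. The column $\mathbf r$ lists the differences between the two sides of the following relations.
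\begin{enumerate}
\item[(R1)] $S_i\bar S_i=1$, and variables from different sets among $\{S_1,\bar S_1,Z_1\}$, $\{S_2,\bar S_2,Z_2\}$, $\{b_0,b_1\}$ commute.
\item[(R2)] $Z_i\bar S_ip_s=0$ for all $i$ and $s$.
\item[(R3)] $(1-p_{s'})b_j\alpha\pi p_s=0$ and $\bar\alpha\bar b_jb_{j'}\alpha p_s=\delta_{jj'}p_s$, for every move and all $j,j'$.
\end{enumerate}
The entries of $\mathbf e$ are $1-p_{s_0}$, $1-Z_1$ and $1-Z_2$.

Suppose the machine does not halt. Substitute arbitrary matrices, and let $\varrho=\rk\mathbf r$. If the configuration at time $n$ is $(s,x_1,x_2)$, let $U_n$ be the common kernel of
\[
1-p_s,\qquad Z_iS_i^y\ \ (0\leq y<x_i),\qquad(1-Z_i)S_i^{x_i}\qquad(i=1,2).
\]
These are at most $n+3$ equations, and $U_0=\ker\mathbf e$.

Let $(\pi,\alpha)$ belong to the move made at time $n$, and let $u\in U_n$. We derive the equations of $U_{n+1}$ for $b_j\alpha u$. The state equation follows from (R3), since $\pi p_su=u$. In an equation for counter $i$, commute $b_j$ to the far left, and do the same with $\alpha$ if it belongs to the other counter. After cancelling $S_i\bar S_i$ if it occurs, what remains is an equation of $U_n$ or the equation $Z_i\bar S_iu=0$, which follows from (R2). Each derivation uses relations at most $2(n+2)$ times. Four more uses give $\bar\alpha\bar b_jb_{j'}\alpha u=\delta_{jj'}u$.

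Each use of a relation is valid for $u$ in a subspace of codimension at most $\varrho$. There are at most $4(n+4)(n+2)+4=4(n+3)^2$ uses in all. On the subspace of $U_n$ where all are valid, the map $(u,u')\mapsto b_0\alpha u+b_1\alpha u'$ is injective and lands in $U_{n+1}$. Hence
\[
\dim U_n\leq\tfrac12\dim U_{n+1}+4(n+3)^2\varrho.
\]
The dimensions are bounded, so $\dim U_0\leq4\varrho\sum_{n\geq0}2^{-n}(n+3)^2=144\varrho$.

Now suppose the machine halts at time $n_0$. Take a basis indexed by triples $(x_1,x_2,w)$, where $x_i\in\mathbb Z/(n_0+2)$ and $w$ is a binary word of length at most $n_0$. Let $S_i$ subtract one from $x_i$, let $\bar S_i=S_i^{-1}$, and let $Z_i$ project onto $x_i=0$. Let $b_j$ append $j$ to $w$, with value zero if $|w|=n_0$, and let $\bar b_j=b_j^T$. Let $p_s$ project onto the triples for which $(s,x_1,x_2)$ is the configuration at time $|w|$. Then (R1)--(R3) hold, and the basis vector $(0,0,\emptyset)$ lies in $\ker\mathbf e$.

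All these matrices are partial permutation matrices, so each is the average of two signed permutation matrices. Replace every variable by the average of two new variables and clear denominators. The first statement is unaffected.
\end{proof}

We next put this in a form that only needs $g^0$ to occur on an invariant subspace.

\begin{lem}\label{lem: Phi}
One can compute a finite sum $\Phi(g)=\sum_\pi\pi(g)\otimes\Phi_\pi$, where the $\pi$ are words in $g_1,\dots,g_k$ and the $\Phi_\pi$ are matrices of integer linear forms in new variables, with the following properties.
\begin{enumerate}
\item If the machine does not halt, then $\Phi(g)$ has full column rank for every real tuple $g$.
\item If it halts and $g$ restricts to $g^0$ on an invariant subspace, then $\Phi(g)$ has a regular null vector.
\end{enumerate}
\end{lem}

\begin{proof}
Let $l$ be the total length of the monomials in $\mathbf e$ and $\mathbf r$. Put $C=144(l+1)$ and $g_0=I$. Take a generic $1\times(C+1)$ matrix $\tau'$ and generic $C\times(C+1)$ matrices $\tau'',\tau_0,\dots,\tau_k$, and define
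\[
\Phi(g)=\begin{pmatrix}\mathbf e(g)\otimes\tau'\\ \mathbf r(g)\otimes\tau''\\ \sum_{i=0}^kg_i\otimes\tau_i\end{pmatrix}.
\]

Suppose the machine does not halt. For a subspace $\Hh$, put $\partial=\dim\sum_{i\geq0}g_i\Hh-\dim\Hh$, and let $g'$ be the compression of $g$ to $\Hh$. Each $g'_i$ agrees with $g_i$ on a subspace of $\Hh$ of codimension at most $\partial$. So a word of length $j$ in $g'$ agrees with the same word in $g$ on a subspace of codimension at most $j\partial$. Applying Lemma \ref{lem: machine} to $g'$ gives $\dim\Hh-\dim\mathbf e(g)\Hh\leq C(\dim\mathbf r(g)\Hh+\partial)$. Equivalently,
\[
(C+1)\dim\Hh\leq\dim\mathbf e(g)\Hh+C\dim\mathbf r(g)\Hh+C\dim\sum_{i\geq0}g_i\Hh.
\]
Given a real subspace $S$ of the domain of $\Phi(g)$, let $\Hh$ be minimal with $S\subseteq\Hh\otimes\R^{C+1}$. The left-hand side is at least $\dim S$. The right-hand side is the dimension of the sum of the images of $S$ under the coefficient matrices of $\Phi(g)$. So $\Phi(g)$ has full column rank by (F3).

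Suppose the machine halts, and choose $0\neq u\in\ker\mathbf e(g^0)$. The system
\[
\Big(\sum_{i\geq0}g_i^0\otimes\tau_i\Big)\zeta=0,\qquad(I\otimes\tau')\zeta=u
\]
is square. Its matrix is a permutation matrix when $\tau_0=(I_C\ 0)$, $\tau'=(0\ 1)$ and the other $\tau_i$ vanish. Its solution is therefore a regular null vector of $\Phi(g^0)$, and this gives one of $\Phi(g)$.
\end{proof}

\subsection{An Expanding Complex}

By a \emph{complex}, we mean finitely many triangles glued along sides and corners, such that each triangle keeps three distinct corners. Let $t$ be the number of triangles, and let $m_v$ and $m_e$ be the numbers of triangles containing a corner $v$ and a side $e$. Then $\sum_vm_v=\sum_em_e=3t$. Expectations refer to a uniformly random triangle $f$ with a uniformly random ordering $(u,u',u'')$ of its corners, and to its sides $e=uu'$ and $e'=uu''$.

A \emph{family} $L$ consists of finite-dimensional spaces $J_v$ and $I_f$, and linear maps $L_{fv}:J_v\to I_f$ for $v\in f$. It is \emph{flat} if all spaces are $\R^n$ and there are invertible matrices $L_{fe},L_{ev}$ with $L_{fv}=L_{fe}L_{ev}$ whenever $v\in e\subset f$. If all $L_{fv}$ are invertible, the \emph{holonomy} along a walk $v_0,f_1,v_1,\dots,f_j,v_j$ is
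\[
L_{f_jv_j}^{-1}L_{f_jv_{j-1}}\cdots L_{f_1v_1}^{-1}L_{f_1v_0}.
\]

Our complex is a variant of the coset complexes of Kaufman and Oppenheim \cite{KO}; see also \cite{EJ}.

\begin{lem}\label{lem: complex}
Given $k$, one can compute a complex and closed walks $\gamma_1,\dots,\gamma_k$ at a corner $v_0$ with the following properties.
\begin{enumerate}
\item Any two triangles are joined by a chain in which consecutive triangles share a side.
\item Conditionally on $u$, every function $\phi$ from the sides at $u$ to a Euclidean space with $\E\phi(e)=0$ satisfies $\E\langle\phi(e),\phi(e')\rangle\leq\frac1{40}\E\|\phi(e)\|^2$.
\item For each $k$-tuple $g^0$ of real matrices generating a finite group, there is a flat family whose holonomies along the $\gamma_i$ restrict to $g^0$ on an invariant subspace.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\K$ be the field with $1601$ elements, let $\mathsf F$ be the free group on $a,b$, and let $W\subset\K[\mathsf F]$ be the span of $1,a^{\pm1},b^{\pm1}$. Write $e_{ij}(x)$ for an elementary matrix. Let $\Gamma\leq GL_3(\K[\mathsf F])$ be generated by the finite groups
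\[
H_1=e_{12}(\K),\qquad H_2=e_{23}(\K),\qquad H_3=e_{31}(W).
\]
Form an infinite complex whose triangles are the elements of $\Gamma$, whose sides are the left cosets of the $H_i$, and whose corners are the left cosets of the $H_{ij}=\langle H_i,H_j\rangle$.

Map $\mathsf F$ onto $\mathbb Z/(k+5)$ by $a\mapsto1$, $b\mapsto2$, with kernel $\mathsf F_0$. Let $\Gamma_0$ be the kernel of the induced map $\Gamma\to GL_3(\K[\mathbb Z/(k+5)])$. The matrices in $H_{ij}$ have entries in $W$, on which the reduction is injective. So the normal subgroup $\Gamma_0$ acts freely on triangles, sides and corners. Our complex is the quotient. Property 1 holds because the $H_i$ generate $\Gamma$.

Each $H_{ij}$ is a Heisenberg group. It consists of triples $(x,y,z)\in\K\times W'\times W'$, where $W'$ is $\K$ or $W$, with product $(x+x',y+y',z+z'+xy')$. Its two generating subgroups are $\{(x,0,0)\}$ and $\{(0,y,0)\}$. The two sides of the triangle $(x,y,z)$ at this corner are therefore labelled by $(y,z)$ and $(x,z-xy)$.

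Consider the reversible Markov chain $e\mapsto e'$ on the sides at a corner. It is bipartite. In two steps from a side of the second kind, it returns with probability $1/1601$, and otherwise moves to a uniform side of that kind with a different first coordinate. The two-step chain has the simple eigenvalue $1$, and its other eigenvalues are $0$ and $1/1601$. So the second largest eigenvalue of the original chain is $1601^{-1/2}<1/40$. This is property 2.

For property 3, choose a lift of every triangle, side and corner. For incident cells $x\supset y$, let $\gamma_{xy}\in\Gamma_0$ be the unique element that moves the lift of $y$ into the lift of $x$. Then $\gamma_{fv}=\gamma_{fe}\gamma_{ev}$, so each real representation $\rho$ of $\Gamma_0$ gives a flat family $L_{fv}=\rho(\gamma_{fv})$. The infinite complex is connected. Hence every element of $\Gamma_0$ is the holonomy of the $\gamma_{fv}$ along a closed walk at $v_0$, which can be found by search.

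The group $\Gamma$ contains $SL_3(\K)$, and hence all $e_{ij}(W)$. For $x\in\{a,b\}$, it therefore contains
\[
e_{12}(x)e_{21}(-x^{-1})e_{12}(x)\,e_{12}(-1)e_{21}(1)e_{12}(-1)=\diag(x,x^{-1},1).
\]
Define a homomorphism $\iota:\mathsf F\to\Gamma$ by sending $a$ and $b$ to these matrices. The top left entry of $\iota(w)$ is $w$, and $\iota(\mathsf F_0)\subseteq\Gamma_0$. The group $\mathsf F_0$ is free of rank $k+6$. Take members $w_1,\dots,w_k$ of a free basis, and choose $\gamma_i$ with holonomy $\iota(w_i)$.

Given $g^0$, represent $\mathsf F_0$ by $w_i\mapsto g_i^0$, sending the other basis elements to $I$. The kernel has finite index in $\mathsf F$, so it contains the kernel of a map from $\mathsf F$ onto a finite group $Q$. By looking at top left entries, we see that the representation factors through the image of $\iota(\mathsf F_0)$ in the finite group $GL_3(\K[Q])$. Induce it to this finite group and pull back to $\Gamma_0$. The resulting $\rho$ gives the required family.
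\end{proof}

\subsection{A Rank Inequality}

Fix this complex. For a family $L$ and a side $e$, let $L_e$ be the block matrix $(L_{fv})$ with $f\supset e$ and $v\in e$. Put
\[
r=\E\rk L_e,\qquad\ell=\E\rk L_{fu},\qquad N_0=\E\dim J_u,\qquad N_2=\E\dim I_f.
\]
A nonzero complex family is \emph{stable} if every proper nonzero subfamily has a smaller \emph{slope} $N_0/(N_0+N_2)$.

We use the following theorem of King \cite[Section 6]{King}. Let $\theta$ assign rational weights to the nodes of a quiver. Suppose that $\sum_i\theta_i\dim V_i$ is zero for a complex representation $(V_i,\phi_a)$ and positive for all its proper nonzero subrepresentations. Then there are Hermitian inner products on the $V_i$ such that
\[
\sum_{a\text{ into }i}\phi_a\phi_a^\dagger-\sum_{a\text{ out of }i}\phi_a^\dagger\phi_a=\theta_iI\qquad\text{for every }i.
\]
We combine it with averaging over the sides at each corner, in the manner of Garland \cite{Garland}.

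\begin{lem}\label{lem: stable}
Every stable family satisfies $129\min(N_0,N_2)\leq128r+\ell$.
\end{lem}

\begin{proof}
We may assume that $N_0,N_2>0$. Put $\mu=N_2/N_0$, $\varepsilon=(\mu-1)N_2$ and $\Delta=r-N_2$. Apply King's theorem with $\theta_f=1$ and $\theta_v=-\mu m_v/3$. All norms below are Hilbert--Schmidt norms. Write $H=L_{fu}^\dagger L_{fu}$ and $h=L_{fu}L_{fu}^\dagger$, and define $h',h''$ likewise from $u',u''$. Then
\[
h+h'+h''=I,\qquad\E[H\mid u]=\tfrac\mu3I.
\]
In particular $H\preceq I$, so $\mu\leq3$. Let $s_0=\E\|H-\frac\mu3I\|^2$ and $s_2=\E\|h-\frac13I\|^2$. We have $\E\tr h=N_2/3$ and $\E\tr h^2=N_2/9+s_2=\mu N_2/9+s_0$. It follows that
\begin{align}\label{eqn: moments}
s_2=s_0+\frac\varepsilon9,\qquad\E\tr(hh')=\frac{N_2}9-\frac{s_2}2.
\end{align}

Let $R=(L_{fu}\ \ L_{fu'})$ and $M=\E[R^\dagger R\mid u,e]$. Let $\Pi$ be the orthogonal projection onto the range of $M$ in $J_u\oplus J_{u'}$. It has rank $\rk L_e$. Let $B$ be the diagonal block of $\Pi$ on $J_u$, and define $B'$ in the same way from $e'$. By symmetry, $\E\tr B=r/2$. We bound $\E\tr(BB')$ from both sides.

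\emph{Lower bound.} Since $RR^\dagger=I-h''$, polar decomposition gives $R=(I-h'')^{1/2}\tilde V$ with $\tilde V^\dagger\tilde V\preceq\Pi$. Restricting to $J_u$, we get $L_{fu}=(I-h'')^{1/2}V$ with $V^\dagger V\preceq B$. Similarly, $L_{fu}=(I-h')^{1/2}V'$ with $V'^\dagger V'\preceq B'$. Hence $\|VV'^\dagger\|^2\leq\tr(BB')$. The Cauchy--Schwarz inequality and $xy\leq\frac23x^2+\frac38y^2$ give
\[
\tr h\leq\|VV'^\dagger\|\,\|(I-h')^{1/2}(I-h'')^{1/2}\|\leq\tfrac23\tr(BB')+\tfrac38\tr(h+h'h'').
\]
Taking expectations and using (\ref{eqn: moments}), we obtain
\begin{align}\label{eqn: lower}
\E\tr(BB')\geq\frac{N_2}4+\frac9{32}s_2.
\end{align}

\emph{Upper bound.} Let $K=\E[H\mid u,e]-\frac\mu3I$, and define $K'$ likewise from $e'$. Then $\E[K\mid u]=0$. By property 2 of Lemma \ref{lem: complex},
\[
2\E\|K\|^2=\E\langle H-\tfrac\mu3I,K+K'\rangle\leq\Big(s_0\cdot\tfrac{41}{20}\E\|K\|^2\Big)^{1/2},
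\]
so $\E\|K\|^2\leq\frac{41}{80}s_0$. The diagonal block of $M$ on $J_u$ is $K+\frac\mu3I$. Its off-diagonal block is an average of matrices $L_{fu}^\dagger L_{fu'}$, each of squared norm $\tr(hh')$. By Jensen's inequality and (\ref{eqn: moments}),
\[
\E\|M\|^2\leq2\Big(\frac{\mu N_2}9+\frac{41}{80}s_0\Big)+2\Big(\frac{N_2}9-\frac{s_2}2\Big)=\frac{4N_2}9+\frac\varepsilon9+\frac{s_0}{40}.
\]
Let $W=B-\frac32K-\frac\mu2I$ be the diagonal block of $\Pi-\frac32M$ on $J_u$. Since $\Pi M=M$ and $\E\tr M=2N_2/3$,
\begin{align}\label{eqn: W}
2\E\|W\|^2\leq\E\|\Pi-\tfrac32M\|^2=r-2N_2+\tfrac94\E\|M\|^2\leq\Delta+\frac\varepsilon4+\frac9{160}s_0.
\end{align}
Let a bar denote conditional expectation given $u$. Then $\bar B=\bar W+\frac\mu2I$ and $B-\bar B=\frac32K+(W-\bar W)$. Therefore
\[
\E\|\bar B\|^2=\E\|\bar W\|^2+\frac{\mu r}2-\frac{\mu N_2}4,\qquad
\E\|B-\bar B\|^2\leq\frac92s_0+2\big(\E\|W\|^2-\E\|\bar W\|^2\big).
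\]
Applying property 2 to $B-\bar B$, and then using (\ref{eqn: W}), we get
\begin{align}
\E\tr(BB')&\leq\E\|\bar B\|^2+\tfrac1{40}\E\|B-\bar B\|^2
\leq\frac{\mu r}2-\frac{\mu N_2}4+\E\|W\|^2+\frac9{80}s_0\nonumber\\
&\leq\frac{N_2}4+\frac{1+\mu}2\Delta+\frac38\varepsilon+\frac9{64}s_0.\label{eqn: upper}
\end{align}

Combining (\ref{eqn: moments}), (\ref{eqn: lower}) and (\ref{eqn: upper}) gives $9s_2\leq32(1+\mu)\Delta+23\varepsilon$. Each zero eigenvalue of $h$ contributes $1/9$ to $\|h-\frac13I\|^2$, so $N_2-\ell\leq9s_2$. Put $N=\min(N_0,N_2)$. We claim that
\[
0\leq N-\ell\leq32(1+\mu)\Delta+23\varepsilon\leq32(1+\mu)(r-N).
\]
Only the last inequality needs checking. If $\mu\leq1$, then $\Delta=r-N$ and $\varepsilon\leq0$. If $\mu>1$, then $N_2=\mu N$, and the right side exceeds the left by $(\mu-1)(32+9\mu)N$. Thus $r\geq N$, and $\mu\leq3$ gives $N-\ell\leq128(r-N)$.
\end{proof}

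Suppose we have matrices $\Theta_{fv}$ for $v\in f$, whose numbers of rows depend only on $f$ and whose numbers of columns depend only on $v$. We write $L\otimes\Theta$ for the block matrix $(L_{fv}\otimes\Theta_{fv})_{f,v}$, with zero blocks where $v\notin f$.

\begin{cor}\label{cor: rank}
Let $\kappa$ be a positive integer, and let the $T_{fv}$ be generic $3\kappa\times\kappa m_v$ matrices. For every real family $L$, with $n=\min_{v\in f}\rk L_{fv}$, we have $r\geq n$ and
\[
\rk(L\otimes T)\leq3\kappa tr-\frac{\kappa}{258}(r-n).
\]
\end{cor}

\begin{proof}
Complexify $L$ and refine its Harder--Narasimhan filtration to one with stable factors of nonincreasing slopes. The factors with $N_0>N_2$ make up a subfamily $L'$. The columns of $L\otimes T$ that come from $L'$ are supported in the rows that come from $L'$. Counting these rows and the remaining columns gives
\[
\rk(L\otimes T)\leq3\kappa t\big(N_2(L')+N_0(L/L')\big)=3\kappa t\sum_{\text{factors}}\min(N_0,N_2).
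\]
Complexifying does not change this rank, by (F1). The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks, so $r$ and $\ell$ are at least their sums over the factors. Lemma \ref{lem: stable} now gives $\rk(L\otimes T)\leq3\kappa t\big(r-(r-\ell)/129\big)$.

The differences $\rk L_e-\rk L_{fv}$ for $v\in e\subset f$ are nonnegative and add up to $6t(r-\ell)$. By property 1 of Lemma \ref{lem: complex}, these incidences form a connected graph on the sides $e$ and the pairs $(f,v)$. Summing along a path shows that $\rk L_e-n\leq6t(r-\ell)$ for every $e$. So $0\leq r-n\leq6t(r-\ell)$, and the result follows.
\end{proof}

\subsection{Rational Identities}

A \emph{pencil} is a square matrix $C(T)=\sum_iC_iT_i$ with real coefficients $C_i$ and variables $T_i$. If $C(T)$ is invertible but becomes singular when polynomials $Y_i$ are substituted for the $T_i$, then the $Y_i$ satisfy a nontrivial rational identity. Umirbaev \cite{Umirbaev} proved that polynomial dependence in a free algebra is undecidable. The next theorem gives the analogue for rational identities. As in his result, the polynomials are part of the input.

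\begin{thm}\label{thm: identity}
From the machine, one can compute integer noncommutative polynomials $Y_1,\dots,Y_m$, with nonzero scalar values, such that the following hold.
\begin{enumerate}
\item If the machine does not halt, then $C(Y)$ is invertible for every invertible pencil $C(T)$.
\item If it halts, then there is a pencil such that $C(T)$ has a regular inverse and $C(Y)$ has a regular null vector.
\end{enumerate}
\end{thm}

\begin{proof}
We first express $\Phi$ in terms of families. Suppose all $L_{fv}$ are invertible, and let $g_i$ be the holonomy along $\gamma_i$. Each word $\pi(g)$ in Lemma \ref{lem: Phi} is then the holonomy along a closed walk at $v_0$. Start with a vector $\zeta_0$ of unknowns at $v_0$. For each step $v,f,v'$ of each of these walks, introduce a new vector $\zeta'$ at $v'$, tied to the previous vector $\zeta$ by the equation
\[
(L_{fv}\otimes I)\zeta=(L_{fv'}\otimes I)\zeta'.
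\]
Let $\zeta_\pi$ be the last vector on the walk for $\pi$. Fix a triangle $f_0\ni v_0$ and add the equation $\sum_\pi(L_{f_0v_0}\otimes\Phi_\pi)\zeta_\pi=0$.

The matrix of this system has the form $L\otimes\Psi$, with $\Psi$ independent of $L$. Its null vectors correspond to those of $\Phi(g)$, and regular ones correspond to regular ones. We may add further unknowns $\zeta$, each with an equation $L_{fv}\zeta=0$. So we can assume that $\Psi_{fv}$ has $sm_v$ columns, for some positive integer $s$.

Put $c=387ts$ and $\kappa=2c+s$. Enlarge $\Psi_{fv}$ to a matrix $\Theta_{fv}$ by adding a group of $2cm_e$ rows for each side $e\subset f$ and a group of $2cm_e$ columns for each side $e\ni v$. Place an identity block where two groups belonging to the same side meet, and zeros in the other new positions. Then $L\otimes\Theta$ is the direct sum of $L\otimes\Psi$ and $2cm_e$ copies of each $L_e$. Hence
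\begin{align}\label{eqn: Theta}
\rk(L\otimes\Theta)=\rk(L\otimes\Psi)+6ctr.
\end{align}
Take generic matrices $P_f$ with $3\kappa$ rows and $Q_v$ with $\kappa m_v$ columns, and set
\[
Y_{fv}=P_f\Theta_{fv}Q_v.
\]
The $Y_i$ are the entries of the $Y_{fv}$, and the $T_i$ are the corresponding entries of the $T_{fv}$ from Corollary \ref{cor: rank}. Every $\Theta_{fv}$ contains an identity block, so each $Y_i$ has nonzero scalar value.

\emph{The machine does not halt.} Let $L$ be any real family, and put $n=\min\rk L_{fv}$. Passing to general $n$-dimensional subspaces of the $J_v$ and quotients of the $I_f$ makes all the maps invertible. By Lemma \ref{lem: Phi}, it follows that $\rk(L\otimes\Psi)\geq3tsn$. Since $\kappa/258\geq3ts$, equation (\ref{eqn: Theta}) and Corollary \ref{cor: rank} give
\begin{align}\label{eqn: compare}
\rk(L\otimes\Theta)\geq3\kappa tr-3ts(r-n)\geq\rk(L\otimes T).
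\end{align}

Suppose that $C(T)$ is invertible and $C(Y)$ is singular, and choose such a pencil of minimal size $N$. The entries of any nonzero right null vector of $C(Y)$ are linearly independent over $\R$. Otherwise, real column operations would make one entry zero. We could then delete that column, and a suitable row, to get a smaller such pencil. The same holds for left null vectors. Fix nonzero left and right null vectors $\beta$ and $\nu$.

Let $C_{fv,ab}$ be the coefficient in $C(T)$ of the $(a,b)$ entry of $T_{fv}$. Define a family by the block matrices $L_{fv}=(C_{fv,ab})_{a,b}$. The blocks of $L\otimes T$ are $C_{fv,ab}(T_{fv})_{a'b'}$. Keeping the rows with $a'=a$ and the columns with $b'=b$, and summing all blocks, gives $C(T)$. Hence $\rk(L\otimes T)\geq N$. By (\ref{eqn: compare}), the matrix $\mathbf M=L\otimes\Theta$ has rank at least $N$.

On the other hand, $C(Y)=\mathbf{PMQ}$. Here $\mathbf P$ is the block row of the matrices $x_jI_N$, where the $x_j$ are the entries of the $P_f$, and $\mathbf Q$ is the block column of the $y_jI_N$, where the $y_j$ are the entries of the $Q_v$. We now differentiate the null vector equation; compare the use of null vectors by Mai, Speicher and Yin \cite{MSY}. Take the derivation $\F\to\F\otimes_\R\F$ that sends $y_j$ to $1\otimes1$ and all other variables to zero. Apply it to $\mathbf{PMQ}\nu=0$ and multiply on the left by $\beta$. We get
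\[
\sum_{i=1}^N(\beta\mathbf{PM})_{j,i}\otimes\nu_i=0.
\]
The $\nu_i$ are independent and $j$ is arbitrary, so $\beta\mathbf{PM}=0$.

Now let $\mathbf{PM}\zeta=0$. The same argument with $x_j$ in place of $y_j$ gives $\sum_i\beta_i\otimes(\mathbf M\zeta)_{j,i}=0$, so $\mathbf M\zeta=0$. Thus $\mathbf M$ and $\mathbf{PM}$ have the same kernel, and $\rk\mathbf M=\rk\mathbf{PM}<N$. This is a contradiction.

\emph{The machine halts.} Let $L$ be the flat family that Lemma \ref{lem: complex} provides for $g^0$, with spaces $\R^n$. Take the pencil $C(T)=L\otimes T$, of size $3\kappa tn$. Allot to each pair $(f,v)$ with $v\in f$ its own $\kappa$ rows at $f$ and its own $\kappa$ columns at $v$. Set $T_{fv}$ equal to the identity on these and to zero elsewhere. Then $C(T)$ becomes, up to permutations, a direct sum of invertible matrices $L_{fv}$. So $C(T)$ has a regular inverse.

By Lemma \ref{lem: Phi}, the matrix $L\otimes\Psi$ has a regular null vector $(\zeta_v)_v$. Split the rows of $Q_v$ into a block $Q_v^0$, matching the columns of $\Psi_{fv}$, and blocks $Q_v^e$ for $e\ni v$. Consider the system
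\[
(I_n\otimes Q_v^0)\nu_v=\zeta_v\quad\text{for all }v,\qquad
\sum_{v\in e}(L_{ev}\otimes Q_v^e)\nu_v=0\quad\text{for all }e.
\]
It is square of size $3\kappa tn$. Since $\sum_{e\ni v}m_e=2m_v$, the $\kappa m_v$ columns of $Q_v$ split into $sm_v$ columns for $Q_v^0$ and $cm_e$ columns for each $e\ni v$. Give each end of $e$ half of the $2cm_e$ rows belonging to $e$, and put identity blocks in the matching positions of the $Q_v$ and zeros elsewhere. At this point the system is nonsingular. So its solution $\nu$ is regular, and it has nonzero scalar value because $\zeta$ does.

Finally, $L_{fv}=L_{fe}L_{ev}$ shows that the vectors $(I_n\otimes Q_v)\nu_v$ form a null vector of $L\otimes\Theta$. Therefore $C(Y)\nu=0$.
\end{proof}

\subsection{Construction of the Graph}

It remains to write the polynomials $Y_i$ into the half-trek equations of a graph.

\begin{thm}\label{thm: undecidable}
From a two-counter machine, one can compute an acyclic mixed graph $G$, with at most three parents per vertex and no directed path of length two, such that
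\begin{enumerate}
\item if the machine halts, then $G$ is matrix identifiable in every dimension, and
\item if it does not halt, then $G$ is not matrix identifiable.
\end{enumerate}
In particular, both notions of matrix identifiability are undecidable.
\end{thm}

\begin{proof}
Let $Y_1,\dots,Y_m$ be given by Theorem \ref{thm: identity}, and rename all their variables $y_1,\dots,y_n$. The vertices of $G$ fall into two parts.
\begin{itemize}
\item The first part has parentless vertices $q_1,q_2,q_3$, and \emph{registers} $w$, whose parents are among the $q_j$.
\item The second part has parentless vertices $p_0,\dots,p_m$, and \emph{constraints} $v$, which have no parent or a single parent $p_i$.
\end{itemize}
Any two vertices in the same part are siblings. Every register is a sibling of every $p_i$, and no $q_j$ is a sibling of any $p_i$. For each constraint, we will specify its siblings among the $q_j$ and the registers that it \emph{applies to}. It is a sibling of exactly the other registers.

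The equations (\ref{eqn: HT}) split into two systems with disjoint sets of unknowns, according to which part contains the first vertex of the pair. Consider the system in which this is the first part. Its unknowns are the $\eta_{qw}$ and the $\xi_{pv}$. We have $a_{ij}=\omega_{ij}$ whenever $j$ is parentless, and $\omega_{q_jp_i}=0$. So the only nontrivial equations are
\begin{align}\label{eqn: gadget}
\sum_{p\in\pa(v)}\omega_{wp}\xi_{pv}+\sum_{q\in\pa(w)\cap\sib(v)}\eta_{qw}\omega_{qv}=0\qquad\text{whenever $v$ applies to $w$.}
\end{align}
Let $v_0$ be a parentless constraint with siblings $q_1,q_2,q_3$. We define the \emph{entries} of a register by $u_{wj}=\omega_{wp_0}^{-1}\eta_{q_jw}\omega_{q_jv_0}$, with $u_{wj}=0$ if $q_j\notin\pa(w)$. We use three kinds of constraint.

\emph{Addition.} If $v_0$ applies to $w$, then (\ref{eqn: gadget}) says that $u_{w1}+u_{w2}+u_{w3}=0$.

\emph{Multiplication.} For $1\leq l\leq n$, let $v_l$ be a parentless constraint with siblings $q_1,q_2$. If it applies to $w$, then (\ref{eqn: gadget}) says that $u_{w2}=u_{w1}y_l$, where we identify
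\[
y_l=-\omega_{q_1v_0}^{-1}\omega_{q_1v_l}\omega_{q_2v_l}^{-1}\omega_{q_2v_0}.
\]

\emph{Links.} Let a new constraint $v$ have the parent $p_i$ and the sibling $q_j$, and let it apply to two registers $w,w'$. One of its two equations expresses $\xi_{p_iv}$ as $u_{w'j}$ multiplied on each side by a unit of $\Oo$. The other then says that
\[
u_{wj}=\omega_{wp_0}^{-1}\omega_{wp_i}\omega_{w'p_i}^{-1}\omega_{w'p_0}\,u_{w'j}.
\]
For $i=0$, this copies the $j$th entry from one register to the other.

Start with two registers whose only parent is $q_1$, and call their entries $z$ and $z'$. Copying an entry into a new register with two parents, to which $v_0$ applies, moves it to another position and changes its sign. Three such moves return it to its position with the opposite sign. So an entry can be placed in any position with either sign. New registers with three parents then perform additions, and new registers with parents $q_1,q_2$ perform right multiplications by the $y_l$. In each case, the new unknowns are uniquely determined by the old ones, and no condition is put on the old ones.

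In this way, build for each $i\geq1$ a register $w_i$ with first entry $zY_i$. Link it, using $p_i$ and $q_1$, to the register $w'$ that holds $z'$. This completes $G$. Over both $\F$ and $\Oo$, the solutions of (\ref{eqn: gadget}) correspond bijectively and linearly to those of
\begin{align}\label{eqn: final}
T_iz'=zY_i\quad(1\leq i\leq m),\qquad T_i=\omega_{w_ip_0}^{-1}\omega_{w_ip_i}\omega_{w'p_i}^{-1}\omega_{w'p_0}.
\end{align}
Setting the other variables in these formulas to the identity gives $T_i=\omega_{w_ip_i}$ and $y_l=-\omega_{q_1v_l}$. So the $T_i$ and $y_l$ take arbitrary values, at matrix tuples and at scalar points. By (F1) and (F2), they generate a free field inside $\F$. Its regular elements lie in $\Oo$, and those with nonzero scalar value are units of $\Oo$.

Suppose the machine halts, and let $(z,z')$ solve (\ref{eqn: final}) in an $\Oo$-bimodule. Take the pencil $C$ and the regular null vector $\nu$ from Theorem \ref{thm: identity}. Then
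\[
C(T)\,(z'\nu_j)_j=z\,C(Y)\nu=0.
\]
Since $C(T)$ is invertible over $\Oo$, all $z'\nu_j$ vanish. Some $\nu_j$ is a unit, so $z'=0$. As $Y_1$ is a unit, $z=0$ too. Thus one of the two unknowns of every edge is forced over $\Oo$, and hence both are. By Theorem \ref{thm: criterion}, $G$ is matrix identifiable in every dimension.

Suppose the machine does not halt. Let $\F'$ be the free field on $x_2,\dots,x_m$. If $C_1+\sum_{i\geq2}C_ix_i$ is invertible, then so is the pencil $C(T)$, and hence so is $C(Y)$. By (F2), the assignments
\[
x_i\mapsto T_1^{-1}T_i\qquad\text{and}\qquad x_i\mapsto Y_1^{-1}Y_i
\]
extend to two embeddings $\F'\to\F$. Form the $\F$-bimodule $\F\otimes_{\F'}\F$, using the first embedding in the left factor and the second in the right. The element $z'=1\otimes1$ is nonzero because $\F'$ is a skew field. With $z=T_1z'Y_1^{-1}$, we have
\[
T_iz'=T_1(T_1^{-1}T_i)z'=T_1z'(Y_1^{-1}Y_i)=zY_i.
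\]
Setting the unknowns of the other system to zero gives a solution of (\ref{eqn: HT}). In this solution, the unknown $\xi_{p_1v}$ of the link with parent $p_1$ is nonzero. By Theorem \ref{thm: criterion}, $G$ is not matrix identifiable.
\end{proof}

\subsection{Complexity of the Linear Systems}

Define the \emph{size} of a linear system as the largest of its number of equations, its number of unknowns, and the degrees of its entries.

\begin{cor}
Among acyclic graphs that are matrix identifiable in every dimension, no computable function of $|V|$ bounds the size of the systems that are needed. This holds even if the systems only have to be valid in infinitely many dimensions.
\end{cor}

\begin{proof}
By Lemma \ref{lem: evaluation}, a system is valid in infinitely many dimensions if and only if the matrices (\ref{eqn: border}) have the same rank over $\F$. For an acyclic graph, their entries are polynomials. A system of bounded size has boundedly many real coefficients. After linearising and homogenising the matrices, (F3) expresses equality of the ranks as a first-order condition on these coefficients. By Tarski's theorem, the existence of such a system of a given size is decidable. A computable bound would therefore distinguish the two cases of Theorem \ref{thm: undecidable}.
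\end{proof}

\begin{cor}
There is an acyclic graph that is rationally identifiable in every dimension but is not matrix identifiable.
\end{cor}

\begin{proof}
The model in dimension $d$ is the classical model of the graph obtained by replacing each vertex with $d$ copies that are siblings of one another. Its rational identifiability is therefore decidable \cite{GSS}. By Cramer's rule, the graph of a halting machine is rationally identifiable in every dimension. If the corollary were false, the graph of every non-halting machine would fail this test for some $d$. Running the machine while searching for such a $d$ would decide the halting problem.
\end{proof}

\section{Conclusion}

In this paper, we have extended the characterisation of Yao and Evans from vertex-by-vertex elimination to all linear algebra computations that do not depend on the dimension. In any mixed graph, such a computation recovers a coefficient exactly when the half-trek equations force its unknown to vanish. We have also shown that this property is undecidable. Consequently, every algorithm that always terminates and certifies only matrix identifiable graphs misses a graph that is matrix identifiable in every dimension.

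Two questions remain open here. For validity in every dimension, including $d=1$, Theorem \ref{thm: criterion} gives a sufficient condition over $\Oo$ and a necessary condition over $\F$, and we do not know whether the former is also necessary. We also do not know whether matrix identifiability is decidable when every vertex has at most one parent.

\end{document}
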